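\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\Popt}{\mathbf{P}^{\mathrm{opt}}}

\title{A linear fusion algorithm of sensor-independent dimension for tessarine systems with multiple packet dropouts: optimal for Bernoulli losses, near-optimal for Markovian losses under uniform bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies centralized linear fusion for an $n$-dimensional tessarine state observed by $R$ sensors with nondegenerate correlated noises, when each lost component is replaced by the last one received. For Bernoulli losses and $\TT_k$-proper systems, Fern\'andez-Alcal\'a et al.\ obtained the optimal linear filter with $\mathcal O(R^3n^3)$ operations per step. Here it is obtained with $\mathcal O(Rn^3)$ operations and without properness. The algorithm also covers independent two-state Markov losses. Under uniform bounds on the arrival probabilities, the sensor noises and the measurement increments, it attains the optimal linear error covariance within a factor $1+\varepsilon$, at a cost linear in $R$ and with a filter of order $\mathcal O(n\log(1/\varepsilon))$. For small $\varepsilon$ and $R\ge\log(1/\varepsilon)$, this order is the least possible in the worst case, up to a constant factor, even for $\TT_1$-proper systems.
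\end{abstract}

\section{Introduction}

A fusion center fed by unreliable links often keeps the last value received until a new one arrives. For Bernoulli losses, linear least-mean-squares (LLMS) estimators for this scheme were derived by state augmentation in \cite{Sun}, in a form without augmentation in \cite{Duan}, and for several sensors with further uncertainties in \cite{CabDSP}.

Centralized estimators become expensive as the network grows. One classical remedy is to process the sensors in parallel or in sequence \cite{Hash,CabIJGS}. Another, available for four-dimensional signals, is to exploit $\TT_k$-properness in the tessarine domain \cite{Nav20,Nav21}, as was done for delayed and missing measurements in \cite{Jim21,Fer22}. The work closest to this one is that of Fern\'andez-Alcal\'a, Jim\'enez-L\'opez, Le Bihan and Cheong Took \cite[Theorem 1]{Source}. It gives the LLMS fusion filter for $\TT_k$-proper systems with multiple packet dropouts and with sensor noises that are correlated with the state noise. Properness saves a constant factor there. The matrices still have order proportional to $Rn$, the cost is $\mathcal O(R^3n^3)$, and the losses must be independent in time.

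Bursts of losses are usually modeled by Markov chains. The general LLMS filter for jump systems \cite{Costa} has a dimension proportional to the number of joint modes, which here is $2^{4nR}$. Fusion with Markovian delays is treated in \cite{Garcia}. Estimators whose gains depend on the observed arrivals \cite{Sinopoli,Xu} form a different class from the one considered in \cite{Source} and here. The difficulty with bursts is that each link generates its own colored noise, so the usual parallel update no longer applies. We know of no earlier result that bounds the order of a near-optimal filter for this problem independently of $R$, or bounds it from below.

The contributions of this paper are the following: 1) for Bernoulli losses, the cost of the LLMS filter is lowered to $\mathcal O(Rn^3)$, with no properness assumption and with a common-factor correlation allowed between sensors; 2) for Markovian losses, under the uniform bounds (H$_\kappa$) below, the same algorithm is optimal within a factor $1+\varepsilon$ at every instant, at cost $\mathcal O(Rn^3\log^3(1/\varepsilon))$; 3) under those bounds, for fixed $n$ and small $\varepsilon$, the worst-case order needed for this accuracy is shown to be $\Theta(\min\{R,\log(1/\varepsilon)\})$; 4) the savings due to properness are retained, after a correction to the $\TT_2$ condition on the loss probabilities.

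Item 1 combines known devices: measurement differencing \cite{Bryson,Duan}, the parallel update \cite{Hash}, and filtering with indefinite Gram matrices \cite{Hassibi}. The main novelty lies in items 2 and 3. Their proofs also use Vecchia's banded approximation \cite{Vecchia} (see \cite{Schafer} for its accuracy in another setting), the Combes--Thomas argument \cite{Combes,Jaffard}, and the rank argument of realization theory.

Section 2 recalls the tessarine notions needed. Section 3 states the model and a differenced form of the observations. Section 4 contains the algorithm and the bounds on the order. Section 5 gives two examples, and Section 6 concludes. The proofs are deferred to Appendices A--C.

\subsection{Notations}

Vectors and matrices are written in boldface. The superscripts $\T$ and $\mathtt H$ denote the transpose and the Hermitian transpose, and $\|\cdot\|$ is the spectral norm. Inequalities between symmetric matrices are in the positive semidefinite order. For a block matrix indexed by time, $\bb N(t,s)$ is its $(t,s)$ block. An arrow denotes stacking over the sensors, $\bb e_a$ is the $a$th coordinate vector, and $m=4n$. All signals and noises have zero mean and finite variance. Costs are counted in arithmetic operations.

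\section{Definitions and Preliminaries}

A tessarine vector is $\bb x=\bb x_r+\eta\bb x_\eta+\eta'\bb x_{\eta'}+\eta''\bb x_{\eta''}\in\TT^n$, where the four parts are real, the units commute, $\eta^2=-1$, $\eta'^2=1$ and $\eta''=\eta\eta'$. The conjugations $\bb x^*$, $\bb x^\eta$ and $\bb x^{\eta''}$ change the signs of the parts $(\eta,\eta'')$, $(\eta',\eta'')$ and $(\eta,\eta')$, respectively.

\begin{Definition}[\cite{Nav20,Nav21}]
Two signals $\bb x(t)$, $\bb y(t)$ are cross $\TT_2$-proper if $E[\bb x(t)(\bb y^{\nu}(s))^{\mathtt H}]=\bb 0$ for $\nu=\eta,\eta''$ and all $t,s$. They are cross $\TT_1$-proper if this also holds for $\nu=*$. A signal is $\TT_k$-proper if the corresponding condition holds with $\bb y=\bb x$.
\end{Definition}

We identify $\TT^n$ with $\mathbb R^m$. Multiplication by $\eta'$ is then a permutation matrix $\bb U_{\eta'}$, which exchanges the parts $r\leftrightarrow\eta'$ and $\eta\leftrightarrow\eta''$. Multiplication by $\eta$ is a signed permutation matrix $\bb U_\eta$, which exchanges $r\leftrightarrow\eta$ and $\eta'\leftrightarrow\eta''$.

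\begin{Definition}
A real $m\times m$ matrix is $\TT_2$-linear if it commutes with $\bb U_{\eta'}$, and $\TT_1$-linear if it commutes with both $\bb U_{\eta'}$ and $\bb U_\eta$.
\end{Definition}

\begin{Remark}\label{rem:lin}
Every real linear map has a unique expression $\bb F_1\bb x+\bb F_2\bb x^*+\bb F_3\bb x^\eta+\bb F_4\bb x^{\eta''}$ with tessarine matrices $\bb F_j$. Moreover, $(\eta'\bb x)^*=\eta'\bb x^*$, $(\eta'\bb x)^\nu=-\eta'\bb x^\nu$ for $\nu=\eta,\eta''$, and $(\eta\bb x)^*=-\eta\bb x^*$. Hence the $\TT_2$-linear maps are those of the form $\bb F_1\bb x+\bb F_2\bb x^*$, and the $\TT_1$-linear maps are those of the form $\bb F_1\bb x$. The same sign rules show that two signals are cross $\TT_k$-proper exactly when their real cross-covariances are $\TT_k$-linear.
\end{Remark}

From now on, vectors and matrices are real. Widely linear (WL) estimation in $\TT^n$ is ordinary linear estimation in $\mathbb R^m$.

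\section{Problem formulation}

Consider the system
\begin{equation}\label{sys}
\begin{aligned}
\bb x(t+1)&=\bs\Phi(t)\bb x(t)+\bb u(t), && t\ge0,\\
\bb z^{(i)}(t)&=\bb x(t)+\bb v^{(i)}(t), && t\ge1,\quad i=1,\dots,R.
\end{aligned}
\end{equation}
Each of the $mR$ real components of $\vec{\bb z}(t)$ is sent over its own \emph{link}. Scalar symbols refer to one link, whose index is omitted. The fusion center has
\begin{equation}\label{hold}
y(t)=\gamma(t)z(t)+(1-\gamma(t))y(t-1),\qquad \gamma(t)\in\{0,1\},\quad\gamma(1)=1 .
\end{equation}
The following two hypotheses are assumed throughout.
\begin{itemize}
\item[(H1)] The noises are uncorrelated at different times and uncorrelated with $\bb x(0)$, whose covariance is $\bb P_0$. At each time,
\[
E[\bb u\bb u^\T]=\bb Q,\qquad E[\bb u\bb v^{(i)\T}]=\bb S\bb B^{(i)\T},\qquad
E[\bb v^{(i)}\bb v^{(j)\T}]=\delta_{i,j}\bb R^{(i)}+\bb B^{(i)}\bs\Sigma\bb B^{(j)\T},
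\]
with known, possibly time-varying, $m\times m$ matrices and $\bs\Sigma$ symmetric. The matrices $\bb R^{(i)}(t)$ and $\Cov(\vec{\bb v}(t))$ are positive definite.
\item[(H2)] The $mR$ sequences $\gamma$ are Markov chains, independent of one another and of $(\bb x(0),\bb u,\vec{\bb v})$, with
\[
\Pr(\gamma(t)=1\mid\gamma(t-1))=p(t)+\lambda(t)\gamma(t-1),\qquad p(t),\ p(t)+\lambda(t)\in(0,1].
\]
The parameters are known and may differ between links.
\end{itemize}
We set $p(1)=1$, $\lambda(1)=0$ and $y(0)=z(0)=\gamma(0)=0$. The arrival probability $\pi(t)=E[\gamma(t)]$ satisfies $\pi(t)=p(t)+\lambda(t)\pi(t-1)$.

\begin{Remark}
The model of \cite{Source}, with nonsingular sensor noises and positive arrival probabilities, is the case $\lambda\equiv0$, $\bs\Sigma=\bb 0$, $\bb S=\bb I$, $\bb B^{(i)}=E[\bb v^{(i)}\bb u^\T]$.
\end{Remark}

The approximation results need one more hypothesis, which depends on a number $0<\kappa\le1/2$.
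\begin{itemize}
\item[(H$_\kappa$)] For all links, sensors and times, $p(t)\ge\kappa$, $p(t)+\lambda(t)\ge\kappa$ and $\kappa\bb I\le\bb R^{(i)}(t)\le\kappa^{-1}\bb I$. For $t\ge2$, $E[(z(t)-z(t-1))^2]\le\kappa^{-1}$. The residual of $\vec{\bb v}(t)$ after linear projection on $\bb u(t)$ has covariance at least $\kappa\bb I$.
\end{itemize}
The bound on the increments admits, for example, stable time-invariant systems and random walks.

The LLMS filter is the linear projection of $\bb x(t)$ on $\vec{\bb y}(1),\dots,\vec{\bb y}(t)$. Its error covariance is denoted by $\Popt(t)$. The next result replaces \eqref{hold} by an equivalent equation with deterministic coefficients.

\begin{Proposition}\label{prop}
On each link, let $w(t)=y(t)-(1-p(t))y(t-1)$. Then
\begin{equation}\label{w}
w(t)=\pi(t)z(t)-\lambda(t)\pi(t-1)z(t-1)+\xi(t),
\end{equation}
where the sequences $\xi$ of different links are uncorrelated with one another and with $\bb x(0),\bb u,\vec{\bb v}$. Put
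\begin{gather*}
\alpha=p(1-p),\qquad \beta=\pi(1-\pi)-\alpha,\\
\Delta(t)=z(t)-z(t-1),\qquad\Delta_y(t)=z(t)-y(t-1),\qquad f=\alpha\Delta_y+\beta\Delta .
\end{gather*}
Then $\xi(1)=0$ and
\begin{equation}\label{xi}
\begin{aligned}
E[\xi(t)^2]&=\alpha(t)E[\Delta_y(t)^2]+\beta(t)E[\Delta(t)^2],\\
E[\xi(t)\xi(s)]&=\lambda(t)\cdots\lambda(s+1)\,E[\Delta(t)f(s)],\qquad t>s.
\end{aligned}
\end{equation}
For all links together, the covariances with $t-L\le s\le t$ can be computed with $\mathcal O(Rn^3(L+1))$ operations per step, by the recursions \eqref{mom1}--\eqref{mom2}.
\end{Proposition}

Stacking \eqref{w} over time and over the links of sensor $i$ gives $\bb w^{(i)}=\bb G^{(i)}\bb z^{(i)}+\bs\xi^{(i)}$. The only nonzero blocks of $\bb G^{(i)}$ are $\bb G^{(i)}(t,t)=\diag(\pi(t))$ and $\bb G^{(i)}(t,t-1)=-\diag(\lambda(t)\pi(t-1))$. Define the \emph{local covariance}
\begin{equation}\label{N}
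\bb N^{(i)}=\bb G^{(i)}\diag\big(\bb R^{(i)}(1),\bb R^{(i)}(2),\dots\big)\bb G^{(i)\T}+\Cov(\bs\xi^{(i)}).
\end{equation}
Its finite principal submatrices are positive definite.

Finally, the system is called \emph{$\TT_k$-proper} if $\bs\Phi,\bb P_0,\bb Q,\bb S,\bs\Sigma,\bb B^{(i)},\bb R^{(i)}$ are $\TT_k$-linear and the four links of each tessarine entry of each sensor satisfy the following condition:
\begin{itemize}
\item for $k=1$, all four have the same parameters $(p,\lambda)$;
\item for $k=2$, the links $r,\eta'$ have the same parameters, and so do the links $\eta,\eta''$.
\end{itemize}

\begin{Remark}
The pairing printed in \cite[Proposition 1]{Source} for $k=2$ is $p_r=p_\eta$, $p_{\eta'}=p_{\eta''}$. Example 2 shows that it must be replaced by the one above.
\end{Remark}

\section{Centralized fusion filtering estimation of sensor-independent dimension}

The algorithm depends on an integer $L\ge0$, called its \emph{depth}. The data of each sensor are first whitened using $L$ past values. The results are then added into one recursion whose dimension does not involve $R$.

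\emph{Local step.} Let $I_t=\{\max(1,t-L),\dots,t\}$. Define $\bb A^{(i)}$ and $\bs\Omega^{(i)}(t)$ by $\bb A^{(i)}(t,t)=\bb I$, $\bb A^{(i)}(t,s)=\bb 0$ for $s\notin I_t$, and
\begin{equation}\label{A}
\sum_{s\in I_t}\bb A^{(i)}(t,s)\bb N^{(i)}(s,\tau)=\delta_{t,\tau}\bs\Omega^{(i)}(t),\qquad\tau\in I_t .
\end{equation}
These normal equations have a unique solution, and $\bs\Omega^{(i)}(t)$ is positive definite. Put
\[
\bb o^{(i)}(t)=\sum_{s\in I_t}\bb A^{(i)}(t,s)\bb w^{(i)}(s).
\]

\emph{Fusion step.} For $\bb X=(\bb u,\bb x_0,\bb g_0,\dots,\bb x_{L+1},\bb g_{L+1})\in\mathbb R^{(2L+5)m}$, define
\begin{align*}
\bb F(t)\bb X&=(\bb 0,\ \bs\Phi(t)\bb x_0+\bb u,\ \bb 0,\ \bb x_0,\bb g_0,\dots,\bb x_L,\bb g_L),\\
\bb M^{(i)}(t)\bb X&=\sum_{j=0}^{\min(L+1,t-1)}(\bb A^{(i)}\bb G^{(i)})(t,t-j)\,\big(\bb x_j+\bb B^{(i)}(t-j)\bb g_j\big).
\end{align*}
Let $\bs{\mathcal Q}(t)$ equal $\left[\begin{smallmatrix}\bb Q(t)&\bb S(t)\\ \bb S^\T(t)&\bs\Sigma(t)\end{smallmatrix}\right]$ on the blocks $(\bb u,\bb g_0)$ and vanish elsewhere. Start from $\hat{\bb X}(1|0)=\bb 0$, and let $\bb P(1|0)$ be $\bs{\mathcal Q}(1)$ with $\Cov(\bb x(1))$ placed in the diagonal block $\bb x_0$. For $t\ge1$, compute
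\begin{equation}\label{rec}
\begin{aligned}
\bb J(t)&=\textstyle\sum_{i}\bb M^{(i)\T}(t)\,\bs\Omega^{(i)}(t)^{-1}\bb M^{(i)}(t),\\
\bb j(t)&=\textstyle\sum_{i}\bb M^{(i)\T}(t)\,\bs\Omega^{(i)}(t)^{-1}\bb o^{(i)}(t),\\
\bb P(t|t)&=\big(\bb I+\bb P(t|t-1)\bb J(t)\big)^{-1}\bb P(t|t-1),\\
\hat{\bb X}(t|t)&=\hat{\bb X}(t|t-1)+\bb P(t|t)\big(\bb j(t)-\bb J(t)\hat{\bb X}(t|t-1)\big),\\
\hat{\bb X}(t+1|t)&=\bb F(t)\hat{\bb X}(t|t),\\
\bb P(t+1|t)&=\bb F(t)\bb P(t|t)\bb F^\T(t)+\bs{\mathcal Q}(t+1).
\end{aligned}
\end{equation}
The estimate $\hat{\bb x}_L(t)$ is the block $\bb x_0$ of $\hat{\bb X}(t|t)$. Its true error covariance is $\bb P_L(t)=\Cov(\bb x(t)-\hat{\bb x}_L(t))$.

\begin{Theorem}\label{main}
Assume \textup{(H1)} and \textup{(H2)}. One step of the algorithm, including the computation of all gains, takes $\mathcal O(Rn^3(L+1)^3)$ operations. Moreover:
\begin{enumerate}
\item[(a)] If $\lambda\equiv0$ and $L=0$, the recursion is well defined, $\hat{\bb x}_0(t)$ is the LLMS filter, and the diagonal block $\bb x_0$ of $\bb P(t|t)$ is $\Popt(t)$.
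\item[(b)] Under \textup{(H$_\kappa$)}, there are $L_0$, $C$ and $\sigma\in(0,1)$, depending only on $\kappa$, such that for $L\ge L_0$ the recursion is well defined and
\[
\Popt(t)\le\bb P_L(t)\le(1+C\sigma^{2L})\,\Popt(t)\qquad\text{for all }t,\ n\text{ and }R.
\]
\item[(c)] In either case, if the system is $\TT_k$-proper, the coefficients of $\hat{\bb x}_L(t)$ are $\TT_k$-linear. The algorithm then separates into two uncoupled ones, which are real of half the dimension for $k=2$ and complex of a quarter of the dimension for $k=1$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
For a $\TT_k$-proper system with Bernoulli losses, (a), (c) and Remark \ref{rem:lin} show that $\hat{\bb x}_0(t)$ is the $\TT_k$-proper LLMS filter considered in \cite{Source}. Its cost is thus reduced by a factor of order $R^2$. A cost below linear in $R$ is impossible, since every sensor must be read.
\end{Remark}

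It is natural to ask whether the approximation in (b) can be avoided, or achieved with a smaller dimension. A \emph{linear filter of order $d$} is a recursion
\[
\bs\chi(t+1)=\bs{\mathcal A}(t)\bs\chi(t)+\bs{\mathcal B}(t)\vec{\bb y}(t),\qquad
\hat{\bb x}(t)=\bs{\mathcal C}(t)\bs\chi(t)+\bs{\mathcal D}(t)\vec{\bb y}(t),
\]
with $\bs\chi(t)\in\mathbb R^d$, $\bs\chi(1)=\bb 0$ and arbitrary deterministic matrices. Thus $d$ counts all stored data, including stored observations. The filter is \emph{$\varepsilon$-optimal} if $E\|\bb x(t)-\hat{\bb x}(t)\|^2\le(1+\varepsilon)\tr\Popt(t)$ for all $t$. Let $d_\kappa(n,R,\varepsilon)$ be the least $d$ such that every system of these sizes satisfying (H1), (H2) and (H$_\kappa$) has an $\varepsilon$-optimal filter of order $d$.

\begin{Theorem}\label{order}
Assume \textup{(H1)} and \textup{(H2)}.
\begin{enumerate}
\item[(a)] Whenever it is defined, $\hat{\bb x}_L$ has a realization of order $(3L+6)m$. The exact LLMS filter always has a realization of order $m+m(m+3)R$.
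\item[(b)] There are absolute constants $c,\varepsilon_0>0$, and $C_\kappa$ depending only on $\kappa$, such that for $0\le\varepsilon\le\varepsilon_0$,
\[
c\,n\min\{R,\log(1/\varepsilon)\}\le d_\kappa(n,R,\varepsilon)\le C_\kappa\,n\min\{nR,\log(1/\varepsilon)\},
\]
where $\log(1/0)=\infty$. The lower bound already holds for time-invariant $\TT_1$-proper systems with uncorrelated noises.
\end{enumerate}
\end{Theorem}

\begin{Remark}
With Bernoulli losses, order $24n$ gives the exact filter for every $R$. With Markovian losses, the exact filter can require order proportional to $R$, so no algorithm of sensor-independent order is always exact. When $R\ge\log(1/\varepsilon)$, the order achieved by Theorem \ref{main} is optimal in both $n$ and $\varepsilon$, up to a factor depending on $\kappa$.
\end{Remark}

\section{Examples}

Both examples are analytical; no simulations are reported.

\subsection{Example 1}

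In the first example of \cite{Source}, $n=1$, the transition coefficient is $0.3+0.3\eta+0.1\eta'+0.2\eta''$, and $\bb v^{(i)}$ is $a_i\bb u$ plus an independent noise of covariance $b_i\bb I$. The sensor noises are therefore correlated with one another. This is covered by (H1), with $\bb B^{(i)}=a_i\bb I$, $\bb S=\bs\Sigma=\bb Q$ and $\bb R^{(i)}=b_i\bb I$.

With $R=100$ such sensors and Bernoulli losses, the stacked innovation has $400$ real components. Theorem \ref{main}(a) instead inverts $100$ real matrices of order $4$ and one of order $20$. The transition matrix has eigenvalues $0.4\pm0.5\mathrm i$ and $0.2\pm0.1\mathrm i$, so it is stable. Hence, for any homogeneous chains satisfying (H2), hypothesis (H$_\kappa$) holds for some $\kappa$, and Theorem \ref{main}(b) applies.

\subsection{Example 2}

Let $n=R=1$, $\bs\Phi=\bb P_0=\bb B^{(1)}=\bb 0$, $\bb Q=\bb R^{(1)}=\bb I$ and $\lambda\equiv0$, with constant probabilities $p_\nu$. By Proposition \ref{prop}, the four sequences $w_\nu$ are white and mutually uncorrelated. For $t\ge2$, $E[w_\nu^2]=2p_\nu(2-p_\nu)$ and $E[x_\nu w_\nu]=p_\nu$. The LLMS filter is therefore
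\[
\hat x_\nu(t)=\frac{y_\nu(t)-(1-p_\nu)y_\nu(t-1)}{2(2-p_\nu)},\qquad\nu=r,\eta,\eta',\eta''.
\]
Its coefficients are unique, and they are $\TT_2$-linear if and only if $p_r=p_{\eta'}$ and $p_\eta=p_{\eta''}$. The values $(p_r,p_\eta,p_{\eta'},p_{\eta''})=(\frac12,\frac12,1,1)$ satisfy the pairing printed in \cite{Source}, but no tessarine linear function of $y$ and $y^*$ is optimal for them.

\section{Discussion}

For the hold model \eqref{hold}, the growth of the filter order with the number of sensors is governed by the memory of the links. Without memory, the optimal filter has order independent of $R$ and a cost linear in $R$. With Markovian memory, exact optimality can require order proportional to $R$. Under (H$_\kappa$), however, a relative loss $\varepsilon$ brings the order down to $\mathcal O(n\log(1/\varepsilon))$.

The results have three limitations. First, optimality refers to linear filters with deterministic coefficients, as in \cite{Source}; a filter that uses the arrival pattern can be more accurate. Second, Theorem \ref{main}(b) does not cover signals whose increments have unbounded variance, such as a noise-driven double integrator, although Theorems \ref{main}(a) and \ref{order}(a) do. Third, the lower bound is a worst-case statement, with a system that depends on $R$ and $\varepsilon$, and a gap of a factor at most of order $n$ remains when $R<\log(1/\varepsilon)$.

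\appendix

\section{Proof of Proposition \ref{prop}}

Let $\mathcal S$ be the $\sigma$-field generated by $\bb x(0)$ and all the noises. Let $\mathcal F_t$ be generated by $\mathcal S$ and all the chains up to time $t$. Put $\tilde\gamma=\gamma-\pi$ and $\mu(t)=\gamma(t)-p(t)-\lambda(t)\gamma(t-1)$. Parameters without an argument are taken at time $t$. Then
\begin{gather*}
\tilde\gamma(t)=\lambda\tilde\gamma(t-1)+\mu(t),\qquad E[\mu(t)\mid\mathcal F_{t-1}]=0,\\
E[\mu(t)^2\mid\mathcal F_{t-1}]=\alpha+\lambda(1-2p-\lambda)\gamma(t-1).
\end{gather*}
By \eqref{hold}, $y(t)-y(t-1)=\gamma(t)\Delta_y(t)$ and $\gamma(t-1)\Delta_y(t)=\gamma(t-1)\Delta(t)$. Hence
\[
w(t)=pz(t)+\lambda\gamma(t-1)\Delta(t)+\mu(t)\Delta_y(t),
\]
which is \eqref{w} with
\begin{equation}\label{xidef}
\xi(t)=\lambda\tilde\gamma(t-1)\Delta(t)+\mu(t)\Delta_y(t).
\end{equation}
Given $\mathcal S$, the sequences $\xi$ have zero mean and are independent across links. This proves the orthogonality assertions.

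Write $\pi'=\pi(t-1)$. Since $\lambda\pi'=\pi-p$,
\[
\lambda^2\pi'(1-\pi')+\lambda(1-2p-\lambda)\pi'=(\pi-p)(1-p-\pi)=\beta .
\]
Expand $\xi(t)^2$ and $\tilde\gamma(t)\xi(t)$, and condition first on $\mathcal F_{t-1}$. The terms linear in $\mu(t)$ vanish, and we obtain
\[
E[\xi(t)^2\mid\mathcal S]=E[\alpha\Delta_y(t)^2+\beta\Delta(t)^2\mid\mathcal S],\qquad
E[\tilde\gamma(t)\xi(t)\mid\mathcal S]=E[f(t)\mid\mathcal S].
\]
For $t>s$, we also have $E[\xi(t)\mid\mathcal F_s]=\lambda(t)\cdots\lambda(s+1)\tilde\gamma(s)\Delta(t)$. As $\Delta(t)$ is $\mathcal S$-measurable, \eqref{xi} follows.

It remains to compute the moments. The matrix $\bs\Gamma_x(t)=\Cov(\bb x(t))$ satisfies $\bs\Gamma_x(t+1)=\bs\Phi\bs\Gamma_x\bs\Phi^\T+\bb Q$. For component $a$ of sensor $i$ and $t\ge1$, let
\begin{align*}
V_z(t)&=E[z(t)^2]=(\bs\Gamma_x+\bb R^{(i)}+\bb B^{(i)}\bs\Sigma\bb B^{(i)\T})_{aa},& V_y(t)&=E[y(t)^2],\\
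\bb c(t)&=E[\bb x(t+1)z(t)]=(\bs\Phi\bs\Gamma_x+\bb S\bb B^{(i)\T})\bb e_a,&\bb h(t)&=E[\bb x(t+1)y(t)].
\end{align*}
All four vanish at $t=0$. The noises at time $t$ are uncorrelated with $y(s)$ for $s<t$, because $y(s)$ is a combination of $z(1),\dots,z(s)$ with coefficients independent of $\mathcal S$. Also, $y^2$ satisfies \eqref{hold} with $z^2$ in place of $z$. Therefore
\begin{equation}\label{mom1}
\begin{aligned}
V_y(t)&=(1-p)V_y(t-1)+\pi V_z(t)-(\pi-p)V_z(t-1),\\
\bb h(t)&=\bs\Phi(t)\big[(1-p)\bb h(t-1)-(\pi-p)\bb c(t-1)\big]+\pi\bb c(t).
\end{aligned}
\end{equation}
With $\bb b(s)=\alpha(s)\bb h(s-1)+\beta(s)\bb c(s-1)$, the terms of \eqref{xi} follow from
\begin{equation}\label{mom2}
\begin{aligned}
E[\Delta_y(t)^2]&=V_z(t)-2\bb e_a^\T\bb h(t-1)+V_y(t-1),\\
E[\Delta(t)^2]&=V_z(t)-2\bb e_a^\T\bb c(t-1)+V_z(t-1),\\
E[z(s)f(s)]&=(\alpha(s)+\beta(s))V_z(s)-\bb e_a^\T\bb b(s),\\
E[z(t)f(s)]&=\bb e_a^\T\bs\Phi(t-1)\cdots\bs\Phi(s+1)\big[(\alpha(s)+\beta(s))\bb c(s)-\bs\Phi(s)\bb b(s)\big],\quad t>s.
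\end{aligned}
\end{equation}
An empty product is the identity. At each step, each of the $mR$ links requires $\mathcal O(L+1)$ products of an $m\times m$ matrix with a vector. \qed

\section{Proof of Theorem \ref{main}}

By Proposition \ref{prop}, the required blocks of $\bb N^{(i)}$ cost $\mathcal O(m^3(L+1))$ per sensor. Solving \eqref{A} and forming the sensor's contribution to $\bb J$ and $\bb j$ cost $\mathcal O(m^3(L+1)^3)$. The rest of \eqref{rec} has this same cost and is performed once. This proves the operation count.

\subsection{The estimator computed by the recursion}

Fix $t$ and restrict all matrices to the times $1,\dots,t$. Let $\bb w$ stack all the $\bb w^{(i)}(s)$. It is an invertible linear transform of the observations. Put
\begin{gather*}
\bs\Gamma=\Cov(\bb w),\qquad \bs\Gamma_{xw}=E[\bb x(t)\bb w^\T],\\
\tilde{\bb N}^{(i)}=(\bb A^{(i)})^{-1}\diag_s(\bs\Omega^{(i)}(s))(\bb A^{(i)})^{-\T},\qquad
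\bb E=\diag_i(\tilde{\bb N}^{(i)}-\bb N^{(i)}),\qquad\tilde{\bs\Gamma}=\bs\Gamma+\bb E .
\end{gather*}
The innovation of $\vec{\bb z}(s)$ has covariance at least $\Cov(\vec{\bb v}(s))>0$, and each $\bb G^{(i)}$ is invertible. Hence $\bs\Gamma>0$, and the LLMS filter is $\bb K\bb w$ with $\bb K=\bs\Gamma_{xw}\bs\Gamma^{-1}$.

\begin{Lemma}\label{krein}
If $\tilde{\bs\Gamma}>0$ for every $t$, then \eqref{rec} is well defined and $\hat{\bb x}_L(t)=\tilde{\bb K}\bb w$, with $\tilde{\bb K}=\bs\Gamma_{xw}\tilde{\bs\Gamma}^{-1}$. The diagonal block $\bb x_0$ of $\bb P(t|t)$ is $\bs\Gamma_x(t)-\tilde{\bb K}\bs\Gamma_{xw}^\T$.
\end{Lemma}

\begin{proof}
Following \cite{Hassibi}, we use formal variables with a symmetric, possibly indefinite, bilinear form. Give $\bb x(0)$, $\bb u(0)$, $(\bb u(s),\bb g(s))$ and $\bs\epsilon^{(i)}(s)$, for $s\ge1$, the Gram matrices
\[
\bb P_0,\qquad\bb Q(0),\qquad\begin{bmatrix}\bb Q(s)&\bb S(s)\\ \bb S^\T(s)&\bs\Sigma(s)\end{bmatrix},\qquad\bs\Omega^{(i)}(s),
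\]
and let all other products be zero. Define $\bb x(s)$ by \eqref{sys}, and put
\[
\bb X(s)=(\bb u(s),\bb x(s),\bb g(s),\dots,\bb x(s-L-1),\bb g(s-L-1)),
\]
with the entries at nonpositive times replaced by zero. Then $\bb X(1)$ has Gram matrix $\bb P(1|0)$, and $\bb X(s+1)-\bb F(s)\bb X(s)$ is white with Gram matrix $\bs{\mathcal Q}(s+1)$. Consider the formal observations $\bb M^{(i)}(s)\bb X(s)+\bs\epsilon^{(i)}(s)$.

By (H1), the variables $\bb x(s)+\bb B^{(i)}(s)\bb g(s)$ have the same products with $\bb x(t)$, and with one another, as the $\bb z^{(i)}(s)$, except that the terms $\bb R^{(i)}(s)$ are missing. After multiplication by $\bb G^{(i)}$, their Gram matrix is therefore $\bs\Gamma-\diag_i(\bb N^{(i)})$. With $\bb A=\diag_i(\bb A^{(i)})$, it follows that the formal observations have Gram matrix $\bb A\tilde{\bs\Gamma}\bb A^\T$ and product $\bs\Gamma_{xw}\bb A^\T$ with $\bb x(t)$.

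The Gram--Schmidt derivation of the Kalman filter uses only bilinearity and the invertibility of the Gram matrices of the innovations. These are Schur complements in $\bb A\tilde{\bs\Gamma}\bb A^\T$, so they are positive definite. The Kalman recursion thus represents the map $\bs\Gamma_{xw}\bb A^\T(\bb A\tilde{\bs\Gamma}\bb A^\T)^{-1}$, with the stated error Gram matrix. Applied to the actual data $\bb o=\bb A\bb w$, this map gives $\tilde{\bb K}\bb w$.

It remains to identify that recursion with \eqref{rec}. Write $\bb P=\bb P(t|t-1)$, let $\bb M$ stack the $\bb M^{(i)}(t)$, and let $\bs\Omega=\diag_i(\bs\Omega^{(i)}(t))$. Then $\det(\bb I+\bb P\bb J)=\det(\bs\Omega+\bb M\bb P\bb M^\T)/\det\bs\Omega\ne0$, and the Kalman gain is
\[
\bb P\bb M^\T(\bs\Omega+\bb M\bb P\bb M^\T)^{-1}=(\bb I+\bb P\bb J)^{-1}\bb P\bb M^\T\bs\Omega^{-1}.
\]
Substitution in the Kalman update gives \eqref{rec}.
\end{proof}

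If $\lambda\equiv0$, then \eqref{xi} and \eqref{N} show that $\bb N^{(i)}$ is block diagonal. For $L=0$ we then have $\bb E=\bb 0$, and Lemma \ref{krein} proves part (a).

\subsection{Accuracy of the local step}

We use the block Schur test: the norm of a block matrix is at most the largest row or column sum of the norms of its blocks.

\begin{Lemma}\label{band}
Let $\bb N$ be a finite symmetric block matrix with $\bb N\ge a\bb I$ and $\|\bb N(t,s)\|\le b\rho^{|t-s|}$, where $a>0$ and $0<\rho<1$. Let $\bb A$, $\bs\Omega=\diag_t(\bs\Omega(t))$ and $\tilde{\bb N}=\bb A^{-1}\bs\Omega\bb A^{-\T}$ be obtained from \eqref{A}. There are $L_0$, $C$ and $\sigma\in(0,1)$, depending only on $a,b,\rho$, such that $\|\tilde{\bb N}-\bb N\|\le C\sigma^L$ for $L\ge L_0$.
\end{Lemma}

\begin{proof}
Choose $\sigma\in(\rho,1)$ so close to $1$ that $2b\sum_{j\ge1}\rho^j(\sigma^{-j}-1)\le a/2$. Let $\bb N_I$ be the principal submatrix on $I=I_t$, and let $\bb W=\diag_{s\in I}(\sigma^{-s}\bb I)$. The Schur test gives $\|\bb W\bb N_I\bb W^{-1}-\bb N_I\|\le a/2$, whence $\|\bb W\bb N_I^{-1}\bb W^{-1}\|\le2/a$. By \eqref{A}, $\bb A(t,s)=\bs\Omega(t)\bb N_I^{-1}(t,s)$. Since $\bs\Omega(t)$ is a Schur complement in $\bb N_I$, we have $a\bb I\le\bs\Omega(t)\le b\bb I$. Consequently,
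\[
\|\bb A(t,s)\|\le(2b/a)\,\sigma^{t-s},\qquad s\le t .
\]
The constants $C_j$ below depend only on $a,b,\rho$. The block $(\bb A\bb N)(t,\tau)$ vanishes for $t-L\le\tau<t$. For $\tau<t-L$,
\[
\|(\bb A\bb N)(t,\tau)\|\le\frac{2b^2}{a}\sum_{s=\tau}^t\sigma^{t-s}\rho^{s-\tau}\le C_1\sigma^{t-\tau}.
\]
Hence $(\bb A\bb N\bb A^\T)(t,t)=\bs\Omega(t)$ and, for $s<t$,
\[
\|(\bb A\bb N\bb A^\T)(t,s)\|\le C_2\sum_{\tau\le s,\ \tau<t-L}\sigma^{t-\tau}\sigma^{s-\tau}.
\]
Summed over $s$, or over $t$, this bound is at most $C_2\sigma^L/(1-\sigma)^2$. By symmetry and the Schur test, $\|\bb A\bb N\bb A^\T-\bs\Omega\|\le a\delta$ with $\delta=C_3\sigma^L$. Since $\bs\Omega\ge a\bb I$, it follows that
\[
(1-\delta)\tilde{\bb N}\le\bb N\le(1+\delta)\tilde{\bb N}.
\]
When $\delta\le1/2$, this gives $\|\tilde{\bb N}-\bb N\|\le2\delta\|\bb N\|\le4b\delta/(1-\rho)$.
\end{proof}

We now check that, under (H$_\kappa$), every $\bb N^{(i)}$ satisfies the hypotheses of Lemma \ref{band} with constants depending only on $\kappa$. We have $\pi\ge\kappa$ and $|\lambda|\le1-\kappa$. Moreover, $\bb G^{(i)}=(\bb I-\bs\Lambda)\diag(\pi)$, where $\bs\Lambda$ is the time shift weighted by $\lambda$. Therefore
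\begin{equation}\label{G}
\kappa^4\bb I\le\bb G^{(i)}\bb G^{(i)\T}\le4\bb I,\qquad\text{and so}\qquad\bb N^{(i)}\ge\kappa^5\bb I .
\end{equation}
For $t\ge2$, iterating \eqref{hold} gives
\[
\Delta_y(t)=\sum_{j=0}^{t-2}\Delta(t-j)\prod_{l=1}^j(1-\gamma(t-l)).
\]
The $j$th product is independent of the increments, and equals $1$ with probability at most $(1-\kappa)^j$. Minkowski's inequality gives $E[\Delta_y(t)^2]^{1/2}\le2\kappa^{-3/2}$. Since $|\alpha|,|\beta|\le1/4$, formula \eqref{xi} and the Cauchy--Schwarz inequality yield $|E[\xi(t)\xi(s)]|\le2\kappa^{-3}(1-\kappa)^{|t-s|}$.

The blocks of $\Cov(\bs\xi^{(i)})$ are diagonal, so their norms obey the same bound. The first term of \eqref{N} is block tridiagonal, with norm at most $4/\kappa$. Lemma \ref{band} thus applies with $\rho=1-\kappa$. As $\bb E$ is block diagonal over the sensors,
\begin{equation}\label{E}
\|\bb E\|\le C\sigma^L\quad\text{for }L\ge L_0,\text{ uniformly in }t,\ n,\ R.
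\end{equation}

\subsection{Proof of part (b)}

Put $a=\kappa^5$ and $\delta=\|\bb E\|/a$. By \eqref{E}, we may enlarge $L_0$ so that $\delta\le1/2$.

Write $\bb w=\bb w_0+\bb w_1$, where $\bb w_0$ is the projection on the span of $\bb x(0)$ and all the $\bb u(s)$. Then $\bb w_1$ is the sum of two uncorrelated terms: $\bs\xi$, and the image under $\diag_i(\bb G^{(i)})$ of the residuals of $\vec{\bb v}(s)$ on $\bb u(s)$. These residuals are uncorrelated in time. By (H$_\kappa$) and \eqref{G}, $\Cov(\bb w_1)\ge a\bb I$. Since $\bb w_1$ is orthogonal to $\bb x(t)$ and to $\bb w_0$,
\[
\bs\Gamma\ge a\bb I,\qquad\Popt(t)\ge\bb K\Cov(\bb w_1)\bb K^\T\ge a\bb K\bb K^\T .
\]
In particular, $\tilde{\bs\Gamma}\ge(1-\delta)\bs\Gamma>0$, so Lemma \ref{krein} applies. Also,
\[
\tilde{\bs\Gamma}^{-1}\bs\Gamma\tilde{\bs\Gamma}^{-1}\le(1-\delta)^{-1}\tilde{\bs\Gamma}^{-1}\le(4/a)\bb I .
\]
Now $\tilde{\bb K}-\bb K=-\bb K\bb E\tilde{\bs\Gamma}^{-1}$, and the optimal error is orthogonal to $\bb w$. Therefore
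\[
\bb 0\le\bb P_L(t)-\Popt(t)=\bb K\bb E\tilde{\bs\Gamma}^{-1}\bs\Gamma\tilde{\bs\Gamma}^{-1}\bb E\bb K^\T\le4\delta^2a\,\bb K\bb K^\T\le4\delta^2\Popt(t).
\]
Together with \eqref{E}, this proves (b).

\subsection{Proof of part (c)}

In a $\TT_k$-proper system, the matrices $E[\bb z^{(i)}(t)\bb z^{(i)\T}(s)]$ are $\TT_k$-linear. Links exchanged by $\bb U_{\eta'}$, and for $k=1$ also by $\bb U_\eta$, thus carry signals with the same autocovariance. They also have the same chain parameters, and hence the same covariances \eqref{xi}. The blocks of $\bb G^{(i)}$ and $\Cov(\bs\xi^{(i)})$ are therefore diagonal matrices with equal entries on exchanged links, so they are $\TT_k$-linear.

Having $\TT_k$-linear blocks is preserved by sums, products, transposition and inversion. All matrices in \eqref{N}--\eqref{rec} therefore have this property. Finally, use the classical idempotent coordinates (see, e.g., \cite{Pei})
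\[
\bb x_\pm=\big((\bb x_r\pm\bb x_{\eta'})+\mathrm i(\bb x_\eta\pm\bb x_{\eta''})\big)/\sqrt2\in\mathbb C^n .
\]
This change of coordinates is orthogonal. In it, $\bb U_{\eta'}$ acts as $\pm1$ and $\bb U_\eta$ acts as $\mathrm i$. Hence a $\TT_2$-linear matrix acts separately on $\bb x_+$ and $\bb x_-$, and a $\TT_1$-linear matrix is also complex linear on each. \qed

\section{Proof of Theorem \ref{order}}

\subsection{Realizations and the upper bound}

The recursion \eqref{rec} has the form
\[
\hat{\bb X}(t|t)=\bb F'(t)\hat{\bb X}(t-1|t-1)+\sum_{j=0}^{L+1}\bb Z(t,j)\vec{\bb y}(t-j),
\]
with deterministic matrices. Let $\hat{\bb X}^{[s]}(t)$ and $\hat{\bb x}^{[s]}(t)$ be its state and its estimate when all observations after time $s$ are replaced by zero. Store
\[
\bs\chi(s+1)=\big(\hat{\bb x}^{[s]}(s+1),\dots,\hat{\bb x}^{[s]}(s+L+1),\ \hat{\bb X}^{[s]}(s+L+1)\big)\in\mathbb R^{(3L+6)m}.
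\]
We have $\hat{\bb X}^{[s]}(s+L+2)=\bb F'(s+L+2)\hat{\bb X}^{[s]}(s+L+1)$. By linearity, $\hat{\bb X}^{[s+1]}(t)-\hat{\bb X}^{[s]}(t)$ is a deterministic matrix times $\vec{\bb y}(s+1)$. Thus $\hat{\bb x}_L(s+1)$ and $\bs\chi(s+2)$ are linear functions of $\bs\chi(s+1)$ and $\vec{\bb y}(s+1)$, as required.

For the exact filter, let $\bb Y(t)$ consist of $\bb x(t)$ and, for each link, of
\[
z(t-1),\qquad\tilde\gamma(t-1)z(t-1),\qquad\tilde\gamma(t-1)\bb x(t).
\]
By \eqref{sys}, \eqref{w}, \eqref{xidef} and $\tilde\gamma(t)=\lambda(t)\tilde\gamma(t-1)+\mu(t)$, the vector $(\bb Y(t+1),\vec{\bb w}(t))$ is a deterministic linear function of $\bb Y(t)$ plus a remainder. Each term of the remainder is of one of two kinds:
\begin{itemize}
\item a component of $\bb u(t)$ or $\vec{\bb v}(t)$, multiplied by a bounded function of the chains;
\item some $\mu(t)$, multiplied by an $\mathcal F_{t-1}$-measurable square-integrable variable.
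\end{itemize}
The variables $\bb Y(s)$, $s\le t$, and $\vec{\bb w}(s)$, $s<t$, are $\mathcal F_{t-1}$-measurable. They are also linear in $\bb x(0)$ and the noises before time $t$, with coefficients that depend only on the chains. Both kinds of terms are therefore orthogonal to them.

This is a state-space model with jointly white noises, and its Kalman filter gives the LLMS estimate. It stores the prediction of $\bb Y(t)$ and the vector $\vec{\bb y}(t-1)$, that is, $m+mR(m+2)+mR$ numbers. This proves (a).

For $0<\varepsilon\le e^{-1}$, Theorem \ref{main}(b) provides an $\varepsilon$-optimal filter whose depth is at most $\log(1/\varepsilon)$ times a constant depending on $\kappa$. The upper bound in (b) follows by taking the smaller of the two realizations.

\subsection{The lower bound}

The idea is to choose links with $D$ different memories and a weak signal. The responses of the optimal filter to the different sensors are then close to the columns of a Vandermonde matrix.

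\emph{The system.} Fix an integer $1\le D\le R$. Assign to each sensor one of the $D$ values $\theta=(1+j/D)/8$, $j=1,\dots,D$, using each value at least $\lfloor R/D\rfloor\ge R/(2D)$ times. For a sensor with value $\theta\in(1/8,1/4]$, put
\[
\omega=\frac{3}{4(1-\theta+\theta^2)}\in\Big(\frac34,1\Big),\qquad
\pi_\infty=\frac12+\omega\theta\in\Big(\frac12,\frac34\Big).
\]
For $t\ge2$, give all its links the parameters $p=1/2$ and $\lambda=1-1/(2\pi_\infty)\in(0,1/3)$. Then $\pi(t)\to\pi_\infty$.

Take $\bs\Phi=\bb P_0=\bb S=\bs\Sigma=\bb B^{(i)}=\bb 0$, $\bb Q=q\bb I$ and $\bb R^{(i)}=(1-q)\bb I$, where $q\in(0,1/2]$ is chosen below. This system is $\TT_1$-proper. It satisfies (H$_{1/2}$), and hence every (H$_\kappa$). Its $m$ coordinates are uncorrelated and have identical second moments, so we first study one coordinate.

\emph{Separation of the sensors.} Let $\bs\Gamma_y$ be the covariance of $(y^{(i)}(s))_{i\le R,\,s\le t}$, and let $\bs\Gamma_0$ be its block diagonal part over the sensors. The map $y^{(i)}\mapsto w^{(i)}$ has singular values in $[1/2,3/2]$. For $i\ne j$, the cross-covariance of $w^{(i)}$ and $w^{(j)}$ is $q\bb G^{(i)}\bb G^{(j)\T}$. Hence \eqref{G}, with $\kappa=1/2$, gives
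\begin{equation}\label{72}
\bs\Gamma_y\ge\bb I/72,\qquad\bs\Gamma_0\ge\bb I/72,\qquad\|\bs\Gamma_y-\bs\Gamma_0\|\le16qR .
\end{equation}
For $s\le t$, $E[x(t)y^{(i)}(s)]=q\pi^{(i)}(t)\delta_{t,s}$. Write this row vector as $q\bb a^\T$, so that $\|\bb a\|\le\sqrt R$. The optimal coefficients are $q\bb a^\T\bs\Gamma_y^{-1}$, and with $C_0=16\cdot72^2$,
\begin{equation}\label{pert}
\|\bb a^\T\bs\Gamma_y^{-1}-\bb a^\T\bs\Gamma_0^{-1}\|\le C_0\sqrt R\,qR .
\end{equation}

\emph{One sensor.} Its signal $z$ is white with unit variance. Thus $E[y(t)^2]=1$ and, for $t>s$,
\[
E[y(t)y(s)]=\Pr(\gamma(s+1)=\dots=\gamma(t)=0)=(1-\pi(s+1))\,2^{1-(t-s)} .
\]
Index its covariance matrix backwards from $t$, and extend it by the identity to an operator on $\ell^2$. The $(k,l)$ entry is bounded by $2^{1-|k-l|}$. As $t\to\infty$, these operators therefore converge strongly to the Toeplitz operator with entries $1$ at lag $0$ and $(1-\pi_\infty)2^{1-k}$ at lag $k\ge1$. By \eqref{72}, their inverses are uniformly bounded, and so converge strongly as well.

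For a stationary sequence with this limiting covariance, $y(t)-y(t-1)/2$ has variance $\pi_\infty+1/4=\omega(1+\theta^2)$. Its covariance is $1/2-\pi_\infty=-\omega\theta$ at lag one and zero at larger lags. It is thus an invertible moving average of order one, and the innovation of $y$ is
\[
y(t)+(\theta-\tfrac12)\sum_{k\ge1}\theta^{k-1}y(t-k),
\]
with variance $\omega$. The first row of the inverse Toeplitz operator consists of these coefficients divided by $\omega$. Consequently, for fixed $k\ge1$, the coefficient of $y^{(i)}(t-k)$ in $\bb a^\T\bs\Gamma_0^{-1}$ tends to $b_i\theta_i^{k-1}$. Here $\theta_i$ is the value assigned to sensor $i$, and $b_i$ is the corresponding value of $\pi_\infty(\theta-1/2)/\omega$, so that $|b_i|\ge1/8$.

\emph{Singular values.} Let $\bb H_0=(b_i\theta_i^{k-1})_{k\le D,\,i\le R}$, and let $\bb V$ be the Vandermonde matrix of the $D$ distinct values. The rows of $\bb V^{-1}$ are the coefficient vectors of the Lagrange polynomials. The $\ell^1$ norm of row $j$ is at most
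\[
\frac{(5/4)^{D-1}(8D)^{D-1}}{(j-1)!\,(D-j)!}\le\frac{(20D)^{D-1}}{(D-1)!}\le(20e)^D .
\]
Hence $\|\bb V^{-1}\|\le\sqrt D(20e)^D$. Since $\bb H_0\bb H_0^\T\ge\frac{R}{128D}\bb V\bb V^\T$, all $D$ singular values of $\bb H_0$ are at least $\sqrt R\,\varrho^D$, with $\varrho=10^{-3}$.

Let $\bb H(s)$ be the $D\times R$ matrix whose $(k,i)$ entry is the coefficient of $y^{(i)}(s)$ in the LLMS estimate of $x(s+k)$. By \eqref{pert},
\[
\limsup_{s\to\infty}\|\bb H(s)/q-\bb H_0\|\le C_0\sqrt{DR}\,qR .
\]
Choose $q$ so that $qR=\varrho^D/(4C_0\sqrt D)$, and fix a sufficiently large $s$. All $D$ singular values of $\bb H(s)$ are then at least $q\sqrt R\,\varrho^D/2$.

\emph{The rank argument.} Return to all $m$ coordinates, for which the optimal coefficients form $\bb H(s)\otimes\bb I_m$. Consider any linear filter of order $d\le mD/2$. Its map from $\vec{\bb y}(s)$ to the estimates at times $s+1,\dots,s+D$ factors through $\bs\chi(s+1)$, and so has rank at most $d$. By the Eckart--Young theorem, the squared Frobenius distance from this map to $\bb H(s)\otimes\bb I_m$ is at least the sum of the $mD-d$ smallest squared singular values of the latter. This sum is at least $mDq^2R\varrho^{2D}/8$.

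By orthogonality and \eqref{72}, the excess mean squared error at any time is at least $1/72$ of the squared Frobenius distance between the filter's coefficients and the optimal ones. At one of these $D$ times, say $t$, the excess is therefore at least
\[
\frac{mq^2R\varrho^{2D}}{576}=mq\,\frac{\varrho^{3D}}{2304\,C_0\sqrt D}>e^{-C_*D}\tr\Popt(t).
\]
Here $C_*\ge1$ is an absolute constant, and we used $\tr\Popt(t)\le mq$.

Finally, let $\varepsilon\le\varepsilon_0=e^{-C_*}$ and take $D=\min\{R,\lfloor\log(1/\varepsilon)/C_*\rfloor\}$. Then $e^{-C_*D}\ge\varepsilon$. Every $\varepsilon$-optimal filter for this system thus has order greater than $2nD\ge n\min\{R,\log(1/\varepsilon)\}/C_*$. \qed

\end{document}
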